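\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}
\declaretheorem[name=Remark,style=definition]{remark}
\declaretheorem[name=Example,style=definition]{example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\CH}{\mathcal{CH}}

\title{A Short Proof of the Coverage Guarantee\\ for Out-of-Distribution Prediction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
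\maketitle

\begin{abstract}
Prediction sets are useful for out-of-distribution (OOD) data only if their coverage survives a change of domain. Zou and Liu (2024) proved that a corrected form of split conformal prediction is valid on every target within a given $f$-divergence of the convex hull of several source domains. In this paper, we give a short and self-contained proof of their theorem, for the same predictor and under the same assumptions. We count ranks inside each source domain, and then carry the resulting bound to the target by Jensen's inequality. The proof uses no concentration inequality. It also uses none of the convexity, monotonicity and continuity properties of the level-correction function on which earlier proofs rely, even for a single source. The same approach gives the formula for the worst-case quantile, and it yields a stronger coverage bound with no penalty for the number of domains.
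\end{abstract}

\section{Introduction}\label{sec:intro}

Machine learning models are routinely deployed in environments other than those that supplied their data. A diagnostic model may be built from the records of a few hospitals and then used in a new one. Out-of-distribution (OOD) generalization studies this situation: data come from several source domains, and performance is measured on a target domain that is never observed.

When errors are costly, a prediction should come with a statement of its uncertainty. A prediction set $\mathcal{C}(X_{n+1})$ provides one if it has \textbf{marginal coverage} $1-\alpha$, which means $\Prob(Y_{n+1}\in\mathcal{C}(X_{n+1}))\ge1-\alpha$ for the test example $(X_{n+1},Y_{n+1})$. Split conformal prediction \citep[\textbf{SCP}]{vovk} achieves this for exchangeable data, but it can undercover once the domain changes.

\citet{zouliu} corrected SCP so that it covers every target within a given $f$-divergence of a mixture of the sources. Their main result is a finite-sample coverage bound (their Theorem 8). It rests on a formula for the worst-case quantile (their Theorem 6) and leads to a predictor with coverage $1-\alpha$ (their Corollary 9). All three are stated through a function $g_{f,\rho}$ that converts source coverage into target coverage. The proof imports a list of regularity properties of $g_{f,\rho}$, extends this function to several variables, computes a worst-case distribution function in four cases, and estimates the source distributions uniformly by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality.

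We prove all three results without these steps. Our argument studies the probability $\phi(v)$ that the predictor accepts the score $v$. The coverage on any domain is the mean of $\phi$ under that domain. A rank count bounds this mean on each source, and one lemma (Lemma~\ref{lem:transfer}) transfers the bound to the target. The lemma shrinks $\phi$ toward its target mean until its source mean is exactly the desired level. After this adjustment, Jensen's inequality produces the very inequality that defines $g_{f,\rho}$, so nothing about $g_{f,\rho}$ is needed beyond its definition.

We review earlier work in \S\ref{sec:related} and fix the setting in \S\ref{sec:pre}. In \S\ref{sec:motivation} we explain why concentration can be avoided, and in \S\ref{sec:main} we state the results. We compare the available proofs in \S\ref{sec:discussion} and conclude in \S\ref{sec:conclusion}. Appendix~\ref{app:proofs} contains the complete proofs.

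\section{Related Works}\label{sec:related}

\textbf{Robustness over divergence balls.} The $f$-divergences and their data processing inequality go back to \citet{alisilvey} and \citet{csiszar}. The Jensen step in our Lemma~\ref{lem:transfer} is the classical proof of that inequality for a binary output. \citet{jiangguan} show that a chance constraint over a divergence ball reduces to a nominal constraint at an adjusted level. \citet{cauchois} introduce $g_{f,\rho}$ and prove the single-source cases of our Theorem~\ref{thm:quantile} and Proposition~\ref{prop:coverage} (their Proposition 1 and Theorem 1). Our use of a two-valued density in Theorem~\ref{thm:quantile} follows them and \citet{zouliu}. \citet{airen} extend the method to allow covariate shift, with a brief proof built on the convexity of $g_{f,\rho}$. \citet[Theorem C.4]{correia} apply data processing to the coverage event averaged over the calibration set, in order to bound conditional entropy. We use the same averaging.

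\textbf{Conformal prediction with several sources.} \citet[Theorem 1]{yangjin} show that the union of the conformal sets of the individual sources is valid on every mixture of the sources. This treats targets inside the convex hull, and it is the observation we use in \S\ref{sec:motivation}. \citet{xu} also study mixture targets, by way of Wasserstein regularization, and \citet{hore} exploit the heterogeneity of the sources through localization. The closest work is \citet{zouliu}, to whom the predictor and the theorem considered here are due. We know of no other published proof of that theorem. In \S\ref{sec:discussion} we compare our proof with theirs, and also with the shorter one that can be assembled from the works above.

\section{Preliminaries}\label{sec:pre}

\textbf{Notations.} Let $[d]=\{1,\dots,d\}$, let $\mathbb{I}_A$ be the indicator of a set $A$, and write $\E_P\phi=\int\phi\,dP$. The set of mixtures of $P_1,\dots,P_d$ is $\CH(P_1,\dots,P_d)$. For a non-decreasing, right-continuous $F:\R\to[0,1]$ and $b\in(0,1]$, let $\Q(b;F)=\inf\{x\mid F(x)\ge b\}$, with $\inf\emptyset=+\infty$. Then, for all $x\in\R$,
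\begin{equation}\label{eq:quantile}
x<\Q(b;F)\iff F(x)<b .
\end{equation}
We write $\Q(b;P)$ when $F$ is the cumulative distribution function (c.d.f.) of $P$. A minimum of finitely many c.d.f.'s is non-decreasing and right-continuous, so \eqref{eq:quantile} applies to it.

\subsection{Out-of-Distribution Generalization}

The source domains $S_1,\dots,S_d$ are distributions on $\mathcal{X}\times\mathcal{Y}$. We fix a measurable nonconformity score $s:\mathcal{X}\times\mathcal{Y}\to\R$. Let $P_i$ be the distribution of the score under $S_i$, let $F_i$ be its c.d.f., and put $F_{\min}=\min_iF_i$.

\begin{definition}[$f$-divergence]
Let $f:\R\to(-\infty,+\infty]$ be closed and convex, with $f(1)=0$ and $f=+\infty$ on $(-\infty,0)$. For $P\ll Q$, put $D_f(P\Vert Q)=\E_Qf(dP/dQ)$. As in \citet{zouliu}, only absolutely continuous shifts are admitted, so we set $D_f(P\Vert Q)=+\infty$ otherwise.
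\end{definition}

Such an $f$ is a supremum of affine functions. Hence the expectation is well defined, Jensen's inequality applies, and $D_f\ge0$. For a radius $\rho>0$, the admissible distributions of the target score are
\[
\mathcal{P}_{f,\rho}=\{P\mid D_f(P\Vert Q)\le\rho\text{ for some }Q\in\CH(P_1,\dots,P_d)\},
\]
and their worst-case quantile is $\widetilde{\Q}(\alpha;\mathcal{P}_{f,\rho})=\sup_{P\in\mathcal{P}_{f,\rho}}\Q(\alpha;P)$. For $z,\beta\in[0,1]$ and $r,\tau\ge0$, define
\begin{gather*}
h(z,\beta)=\beta f\Big(\frac z\beta\Big)+(1-\beta)f\Big(\frac{1-z}{1-\beta}\Big),\\
g_{f,r}(\beta)=\inf\{z\in[0,1]\mid h(z,\beta)\le r\},\qquad
g_{f,r}^{-1}(\tau)=\sup\{\beta\in[0,1]\mid g_{f,r}(\beta)\le\tau\}.
\end{gather*}
As usual, $0f(a/0)$ means $af'(\infty)$, where $f'(\infty)=\lim_{u\to\infty}f(u)/u$ and $0\cdot\infty=0$. We set $g_{f,r}(\beta)=0$ for $\beta<0$. Since $h(\beta,\beta)=0$,
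\begin{equation}\label{eq:trivial}
0\le g_{f,r}(\beta)\le\beta\le g_{f,r}^{-1}(\beta)\qquad\text{for }\beta\in[0,1].
\end{equation}

\subsection{Split Conformal Prediction}

All prediction sets in this paper have the form $\widetilde{\mathcal{C}}(x)=\{y\in\mathcal{Y}\mid s(x,y)\le t\}$. SCP takes the threshold $t$ to be an empirical quantile of calibration scores. Its validity is the following classical fact \citep{vovk}, which we prove in the appendix for completeness.

\begin{restatable}[The rank bound]{lemma}{RankLemma}\label{lem:rank}
Let $W_1,\dots,W_{m+1}$ be exchangeable real random variables, and let $\hat F$ be the empirical c.d.f.\ of the first $m$. For $b\in(0,1]$,
\[
\Prob\big(W_{m+1}\le\Q(b;\hat F)\big)\ge\frac{\lceil mb\rceil}{m+1}.
\]
\end{restatable}

In the OOD setting, source $i$ supplies $m_i\ge1$ i.i.d.\ calibration scores $V_{i1},\dots,V_{im_i}\sim P_i$, with empirical c.d.f.\ $\hat F_i$. Put $\hat F_{\min}=\min_i\hat F_i$, and define $\hat{\mathcal{P}}_{f,\rho}$ like $\mathcal{P}_{f,\rho}$, with the empirical distributions in place of the $P_i$. The pooled scores need not be exchangeable, and for this reason \citet{zouliu} turn to concentration. We ask:
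\begin{quote}
\emph{Must the source distributions be estimated at all in order to prove coverage on the target?}
\end{quote}
The answer is \textbf{no}, as the next section explains.

\section{Exchangeability Survives Within Each Source}\label{sec:motivation}

The DKW inequality and a union bound show that $\hat F_{\min}$ is uniformly within $\epsilon$ of $F_{\min}$ with probability at least
\[
\kappa(\epsilon)\coloneqq1-2\sum_{i=1}^de^{-2m_i\epsilon^2}.
\]
This is the origin of the factor $\kappa(\epsilon)$ in the main theorem. To see that the estimate is more than we need, fix the target and keep adding sources with the same sample size. The factor $\kappa(\epsilon)$ eventually becomes negative. The true coverage cannot decrease, because by \eqref{eq:quantile} the threshold at level $b$ is
\begin{equation}\label{eq:max}
\Q(b;\hat F_{\min})=\max_{i\in[d]}\Q(b;\hat F_i).
\end{equation}
In particular, a fresh score from source $i$ is accepted whenever it is at most $\Q(b;\hat F_i)$. That score is exchangeable with the sample from source $i$, so Lemma~\ref{lem:rank} applies whatever the other samples are. It remains to pass from the sources to the target.

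\section{Coverage of Corrected SCP for OOD Data}\label{sec:main}

We first work with population distributions, and then with the calibration samples.

\subsection{From the Source Domains to the Target Domain}

The following lemma is our main tool. It allows $\phi$ to take all values in $[0,1]$, which lets us adjust its mean continuously and apply it to random prediction sets.

\begin{restatable}[Transfer to the target]{lemma}{TransferLemma}\label{lem:transfer}
Let $P,P_1,\dots,P_d$ be distributions on a measurable space, with $\inf_{Q\in\CH(P_1,\dots,P_d)}D_f(P\Vert Q)\le r<\infty$. Let $\phi$ be a measurable function into $[0,1]$, and let $\beta\in(0,1)$. If $\E_{P_i}\phi\ge\beta$ for all $i\in[d]$, then $\E_P\phi\ge g_{f,r}(\beta)$.
\end{restatable}

As a first application, we obtain the formula that identifies the worst-case quantile with an ordinary one. Lemma~\ref{lem:transfer} gives one inequality, and an explicit density gives the other.

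\begin{restatable}[Theorem 6 of Zou and Liu]{theorem}{QuantileTheorem}\label{thm:quantile}
For all $\alpha\in(0,1)$,
\[
\widetilde{\Q}(\alpha;\mathcal{P}_{f,\rho})=\Q\big(g_{f,\rho}^{-1}(\alpha);F_{\min}\big).
\]
\end{restatable}

\subsection{Marginal Coverage from Finite Samples}

From now on, the test score $V_{n+1}=s(X_{n+1},Y_{n+1})$ is independent of the calibration scores and has distribution $P\in\mathcal{P}_{f,\rho}$. We write
\[
\rho^\star=\inf_{Q\in\CH(P_1,\dots,P_d)}D_f(P\Vert Q)\le\rho,
\qquad
\beta_b=\min_{i\in[d]}\frac{\lceil m_ib\rceil}{m_i+1}\in(0,1)\quad\text{for }b\in(0,1].
\]
Lemmas~\ref{lem:rank} and~\ref{lem:transfer} combine to give a bound at every level $b$.

\begin{restatable}{proposition}{CoverageProposition}\label{prop:coverage}
Let $b\in(0,1]$ and $t=\Q(b;\hat F_{\min})$. For all $\beta\le\beta_b$ and $r\in[\rho^\star,\infty)$,
\[
\Prob\big(Y_{n+1}\in\widetilde{\mathcal{C}}(X_{n+1})\big)\ge g_{f,r}(\beta).
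\]
\end{restatable}

The main theorem follows, because $b-\epsilon<\beta_b$ whenever $\kappa(\epsilon)>0$.

\begin{restatable}[Marginal coverage; Theorem 8 of Zou and Liu]{theorem}{MainTheorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $t=\widetilde{\Q}(1-\alpha;\hat{\mathcal{P}}_{f,\rho})$. Then $t=\Q(g_{f,\rho}^{-1}(1-\alpha);\hat F_{\min})$, and for every $\epsilon>0$,
\[
\Prob\big(Y_{n+1}\in\widetilde{\mathcal{C}}(X_{n+1})\big)\ge\Big(1-2\sum_{i=1}^de^{-2m_i\epsilon^2}\Big)\,g_{f,\rho^\star}\big(g_{f,\rho}^{-1}(1-\alpha)-\epsilon\big).
\]
Moreover, whenever the first factor is positive, it can be replaced by $1$.
\end{restatable}

To reach coverage $1-\alpha$, the level must be raised slightly. Part (a) below is Corollary 9 of \citet{zouliu}; its two conditions on $\epsilon$ say only that $\alpha'$ is defined. Part (b) gives a correction with no parameter $\epsilon$.

\begin{restatable}[Coverage at the nominal level]{corollary}{NominalCorollary}\label{cor:nominal}
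Let $\alpha\in(0,1)$. Each of the following thresholds gives $\Prob(Y_{n+1}\in\widetilde{\mathcal{C}}(X_{n+1}))\ge1-\alpha$.
\begin{itemize}
\item[(a)] Take $\epsilon>0$ with $\kappa(\epsilon)>0$ and $\epsilon+\gamma\le1$, where $\gamma=g_{f,\rho}^{-1}\big((1-\alpha)/\kappa(\epsilon)\big)$. Put $\alpha'=1-g_{f,\rho}(\epsilon+\gamma)$ and
\[
t=\widetilde{\Q}(1-\alpha';\hat{\mathcal{P}}_{f,\rho})=\Q\big(g_{f,\rho}^{-1}(1-\alpha');\hat F_{\min}\big).
\]
\item[(b)] Take $b$ with $(1+1/m)\,g_{f,\rho}^{-1}(1-\alpha)<b\le1$, where $m=\min_im_i$. Put $t=\Q(b;\hat F_{\min})$.
\end{itemize}
\end{restatable}

\begin{remark}
The shift may also be specified on $\mathcal{X}\times\mathcal{Y}$, by requiring the target domain $T$ to satisfy $D_f(T\Vert S)\le\rho$ for some $S\in\CH(S_1,\dots,S_d)$. In the proof of Proposition~\ref{prop:coverage}, we then apply Lemma~\ref{lem:transfer} to $T,S_1,\dots,S_d$ and $\phi\circ s$, with $r=\rho$. Thus Corollary~\ref{cor:nominal} holds for all such $T$, with no separate lemma about the distribution of the score.
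\end{remark}

\subsection{An Example}

\begin{example}[Total variation distance]
For $f(u)=|u-1|/2$ we have $h(z,\beta)=|z-\beta|$, so $g_{f,\rho}(\beta)=\max\{\beta-\rho,0\}$ and $g_{f,\rho}^{-1}(\tau)=\min\{\tau+\rho,1\}$. Take $\alpha=0.1$, $\rho=0.05$, and ten sources with $100$ scores each. At level $b=0.96$, Proposition~\ref{prop:coverage} gives coverage at least $96/101-0.05>0.9$. Corollary~\ref{cor:nominal}(a) admits no $\epsilon$ here: $\kappa(\epsilon)>0$ requires $\epsilon>\sqrt{(\ln20)/200}>0.12$, while $\gamma\ge0.95$.
\end{example}

\section{Discussions}\label{sec:discussion}

\subsection{The Difference from the Original Proof}

\citet{zouliu} first compute the worst-case c.d.f.\ over $\mathcal{P}_{f,\rho}$. This takes a multivariate version of $g_{f,\rho}$, its reduction to one variable by differentiation, and a four-case analysis with Markov kernels (their Lemmas 15, 17 and 18). They invert the result using the regularity of $g_{f,\rho}$ (their Lemma 14, quoted from Lemma A.1 of \citealp{cauchois}). Finally, they apply the DKW inequality with the sharp constant of \citet{massart}. We use none of these results, and the only inequality we take from outside is Jensen's.

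The concentration step does give something that our argument does not: a high-probability bound on the coverage conditional on the calibration data. The theorem itself concerns marginal coverage only.

\subsection{The Difference from the Single-Source Technique}

A proof shorter than the original can be assembled from the literature, by combining the union argument of \citet{yangjin} with the technique of \citet{cauchois} and \citet[Appendix B.1]{airen}. That route also reaches Proposition~\ref{prop:coverage}, so we regard the sharper bound as a by-product and the proof as our contribution. One fixes a mixture $Q$ with c.d.f.\ $F_Q$, puts $r=D_f(P\Vert Q)$, conditions on the calibration data, and argues that
\[
\Prob(V_{n+1}\le t)\ \ge\ \E\,g_{f,r}(F_Q(t))\ \ge\ g_{f,r}(\E F_Q(t))\ \ge\ g_{f,r}(\beta).
\]
Both that proof and ours use the rank bound and binary data processing. The assembled proof needs four further ingredients, and ours removes each of them.
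\begin{itemize}
\item \textbf{Convexity of $g_{f,r}$}, for the second inequality. We average over the calibration data first, so no expectation has to pass through $g_{f,r}$.
\item \textbf{Monotonicity of $g_{f,r}$}, for the third inequality. We shrink $\phi$ until its mean under $Q$ equals $\beta$.
\item \textbf{A passage from $r$ to $\rho^\star$}, by continuity in the radius or by showing that a closest mixture exists. The same shrinking step keeps the target mean fixed, so our lower bound on $D_f(P\Vert Q)$ does not depend on $Q$. The case $\rho^\star=0$ needs no separate treatment.
\item \textbf{Continuity and strict growth of $g_{f,\rho}$}, to invert it in the quantile formula. We compare strict inequalities, for which the definition of $g_{f,\rho}^{-1}$ as a supremum is enough.
\end{itemize}
The first, second and fourth simplifications apply even when $d=1$.

\section{Conclusion}\label{sec:conclusion}

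We have reproved the OOD coverage guarantee of \citet{zouliu}, together with its quantile formula and its corrected predictor, from a rank count and Jensen's inequality. The proof also shows that the finite-sample correction of the level can be of order $1/\min_im_i$, however many source domains there are.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rank}}
\RankLemma*
\begin{proof}
Let $k=\lceil mb\rceil$, so that $\Q(b;\hat F)$ is the $k$-th smallest of $W_1,\dots,W_m$. Call $j\in[m+1]$ \emph{high} if at least $k$ of the $m+1$ values are strictly smaller than $W_j$. Then $W_{m+1}>\Q(b;\hat F)$ exactly when $m+1$ is high. The first $k$ indices in sorted order are not high, so at most $m+1-k$ indices are high. By exchangeability, all indices have the same probability of being high, and this probability is therefore at most $1-k/(m+1)$.
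\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\TransferLemma*
\begin{proof}
Put $z=\E_P\phi$. By \eqref{eq:trivial}, we may assume $z<\beta$. Take any $Q\in\CH(P_1,\dots,P_d)$ with $P\ll Q$, and let $L=dP/dQ$. Since $z<\beta\le\E_Q\phi$, there is $c\in(0,1]$ for which
\[
\psi=c\phi+(1-c)z\qquad\text{satisfies}\qquad0\le\psi\le1,\quad\E_P\psi=z,\quad\E_Q\psi=\beta .
\]
Under the probability measures $\psi\,dQ/\beta$ and $(1-\psi)\,dQ/(1-\beta)$, the means of $L$ are $z/\beta$ and $(1-z)/(1-\beta)$. Jensen's inequality for these two measures gives
\[
h(z,\beta)\le\E_Q[\psi f(L)]+\E_Q[(1-\psi)f(L)]=D_f(P\Vert Q).
\]
The left side does not depend on $Q$, so $h(z,\beta)\le r$. Hence $z\ge g_{f,r}(\beta)$ by definition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quantile}}
\QuantileTheorem*
\begin{proof}
Fix $x\in\R$, and put $A=(-\infty,x]$ and $q=F_{\min}(x)=\min_iP_i(A)$. We show that
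\begin{equation}\label{eq:equiv}
P(A)<\alpha\text{ for some }P\in\mathcal{P}_{f,\rho}\iff q<g_{f,\rho}^{-1}(\alpha).
\end{equation}
By \eqref{eq:quantile}, this says that the two sides of the theorem exceed the same real numbers $x$, so they are equal.

($\Rightarrow$) We have $q<1$, since otherwise absolute continuity would force $P(A)=1$. Let $\eta=\alpha-P(A)\in(0,1)$. Apply Lemma~\ref{lem:transfer} to $\phi=\eta+(1-\eta)\mathbb{I}_A$ and $\beta=\eta+(1-\eta)q\in(q,1)$. It gives $g_{f,\rho}(\beta)\le\E_P\phi\le\alpha$, so $g_{f,\rho}^{-1}(\alpha)\ge\beta>q$.

($\Leftarrow$) By the definition of $g_{f,\rho}^{-1}$, some $\beta\in(q,1]$ has $g_{f,\rho}(\beta)\le\alpha$. Then $(q/\beta)\,g_{f,\rho}(\beta)<\alpha$, so some $z\in[0,1]$ has $h(z,\beta)\le\rho$ and $qz/\beta<\alpha$. Choose $i$ with $P_i(A)=q$, and let $P$ have density
\[
u=\frac z\beta\ \text{ on }A,\qquad v=\frac{1-qu}{1-q}\ \text{ on }A^c
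\]
with respect to $P_i$. Then $P$ is a distribution, and $P(A)=qu<\alpha$. Since $(1-q)v=(\beta-q)u+(1-z)$, the convexity of $f$ gives
\[
(1-q)f(v)\le(\beta-q)f(u)+(1-\beta)f\Big(\frac{1-z}{1-\beta}\Big).
\]
(For $\beta=1$, this is the slope bound $f(v)\le f(u)+(v-u)f'(\infty)$ for $v\ge u$.) Adding $qf(u)$ to both sides yields $D_f(P\Vert P_i)\le h(z,\beta)\le\rho$, so $P\in\mathcal{P}_{f,\rho}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coverage}}
\CoverageProposition*
\begin{proof}
We may assume $\beta>0$. Let $\phi(v)=\Prob(v\le t)$, where the probability is over the calibration scores. If $W\sim R$ is independent of these scores, then $\Prob(W\le t)=\E_R\phi$. Taking $R=P_i$ and using \eqref{eq:max} and Lemma~\ref{lem:rank}, we get
\[
\E_{P_i}\phi\ge\Prob\big(W\le\Q(b;\hat F_i)\big)\ge\beta_b\ge\beta\qquad\text{for all }i\in[d].
\]
Taking $W=V_{n+1}$ shows that the coverage is $\E_P\phi$, which is at least $g_{f,r}(\beta)$ by Lemma~\ref{lem:transfer}.
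\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\MainTheorem*
\begin{proof}
The formula for $t$ is Theorem~\ref{thm:quantile} applied to the empirical distributions. The bound is trivial if $\kappa(\epsilon)\le0$. If $\kappa(\epsilon)>0$, then $1-2m_i\epsilon^2\le e^{-2m_i\epsilon^2}<1/2$ for every $i$, and so $1<4m_i\epsilon^2\le(m_i+1)^2\epsilon^2$. Therefore
\begin{equation}\label{eq:slack}
\beta_b\ge\min_{i\in[d]}\Big(b-\frac b{m_i+1}\Big)>b-\epsilon\qquad\text{for all }b\in(0,1].
\end{equation}
Apply Proposition~\ref{prop:coverage} with $b=g_{f,\rho}^{-1}(1-\alpha)$, which is positive by \eqref{eq:trivial}, and with $\beta=b-\epsilon$ and $r=\rho^\star$. The coverage is at least $g_{f,\rho^\star}(b-\epsilon)\ge\kappa(\epsilon)\,g_{f,\rho^\star}(b-\epsilon)$.
\end{proof}

\begin{remark}
When restating the theorem in their appendix, \citet{zouliu} weaken the bound further to $\kappa(\epsilon)\big(1-\alpha-\epsilon g'(b)\big)$, where $g=g_{f,\rho}$ and $b=g^{-1}(1-\alpha)$. We read $g'$ as the left derivative. This step is a fact about $g$ alone and is not used for any result here. It needs $\kappa(\epsilon)\ge0$ and the condition $g(1)\ge1-\alpha$, which also appears in \citet{airen}. Without that condition it fails for total variation when $\alpha<\rho^\star=\rho<1-\epsilon$ and $\kappa(\epsilon)>0$.

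Under these conditions it is a tangent-line bound. The function $h$ is a sum of perspectives of $f$, so the set $\{h\le\rho\}$ is convex, and so is its lower boundary $g$. Extending $g$ by zero preserves convexity. We have $g(b)\ge1-\alpha$: this is the assumption if $b=1$, and it follows from continuity at the interior point $b$ otherwise. Hence $g_{f,\rho^\star}(b-\epsilon)\ge g(b-\epsilon)\ge1-\alpha-\epsilon g'(b)$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:nominal}}
\NominalCorollary*
\begin{proof}
For $t=\Q(b;\hat F_{\min})$, Proposition~\ref{prop:coverage} gives coverage at least $g_{f,\rho}(\beta_b)$. By the definition of $g_{f,\rho}^{-1}$, this exceeds $\tau$ whenever $\beta_b>g_{f,\rho}^{-1}(\tau)$.

In (a), the level is $b=g_{f,\rho}^{-1}(g_{f,\rho}(\epsilon+\gamma))\ge\epsilon+\gamma$. By \eqref{eq:slack}, $\beta_b>\gamma$, so the coverage exceeds $(1-\alpha)/\kappa(\epsilon)\ge1-\alpha$. To see that the two expressions for $t$ agree, note that $1-\alpha'>(1-\alpha)/\kappa(\epsilon)>0$ because $\epsilon+\gamma>\gamma$. If $\alpha'>0$, Theorem~\ref{thm:quantile} applies. If $\alpha'=0$, both expressions equal the largest calibration score.

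In (b), $\beta_b\ge mb/(m+1)>g_{f,\rho}^{-1}(1-\alpha)$, so the coverage exceeds $1-\alpha$.
\end{proof}

\end{document}
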